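# Padding Populations of Unlabeled Networks: How Many Null Nodes Does a Geodesic Principal Component Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistics on Graph Space are computed after padding every network with null nodes to a common size $n$. For networks with at most $m$ nodes, the choice $n=2m$ imposes no restriction on pairwise distances. We determine, up to constant factors, the corresponding size for the first geodesic principal component of $k$ networks. For directed networks with nonnegative scalar node and edge attributes and $m\ge 8$, the worst-case size needed to reach the optimal residual is
$$\Theta\big(\min\{mk,\ m^2k/\log k\}\big).$$
In particular, no rule depending only on $m$ is sufficient. The same law holds for the Fréchet mean when attributes of both signs are allowed and $m\ge4$. Approximate optimality is much cheaper. For both statistics and $n\ge9m$, the relative excess residual is $O(m^2/n^2)$, whatever the sample size. This rate is attained for $n\le m^2/32$.

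*Keywords:* Network-valued data, Graph Space, Null nodes, Geodesic Principal Components, Fréchet mean

## 1 Introduction

Samples of networks arise in the study of mobility, anatomy and chemistry, and their members seldom share a node set. A standard way to compare them is to append null nodes until all adjacency matrices have the same size $n$, and then to identify matrices that differ by a node permutation. The resulting quotient, Graph Space, goes back to Jain and Obermayer (2009). Kolaczyk et al. (2020) study its Fréchet means, Guo et al. (2019) use it for generative modelling, and Calissano et al. (2020) define its geodesic principal components (GPCs) and estimate them with the Align All and Compute algorithm.

The size $n$ is chosen by the analyst. Jain (2015) regards a bound on the number of nodes as a technical convenience. Guo et al. (2019) pad two graphs to the sum of their orders. Calissano et al. (2020, Remark 1) recommend twice the largest order, which makes every matching between two graphs available. Means and principal components, however, depend on a joint alignment of the whole sample. For $k$ graphs with at most $m$ nodes, the evident sufficient size is then $mk$.

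The closest earlier work concerns median graphs under edit distances, whose order was bounded by the sum of the input orders by Jiang et al. (2001). Ferguson and Meyer (2021) bound the number of edges of mean graphs on a fixed labelled node set. Mixon et al. (2026) study uniqueness, hardness and certification of Fréchet means for a given finite group action. These results do not describe how a GPC depends on $n$.

This paper shows how far the rule $n=2m$ extends from pairs to populations. We prove that the first GPC of directed networks with nonnegative node and edge attributes can require a constant times $\min\{mk,m^2k/\log k\}$ nodes for every $m\ge8$, and that for scalar attributes this order is always sufficient. Thus the evident bound has the right order when $k\le 2^m$, and networks with eight nodes can require an arbitrarily large Graph Space. The obstruction lies in the space itself, so it affects every algorithm. We also prove that the relative cost of stopping at $n\ge 9m$ nodes is $O(m^2/n^2)$, with a matching example for $n\le m^2/32$.

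The paper is organized as follows. Section 2 defines the padding number. Section 3 develops a method for building samples whose globally optimal alignment is known. Section 4 contains the main results, and Section 5 discusses their scope. Two longer proofs are given in the Appendix.

## 2 Graph Space with null nodes

A graph is an array $x=(x_{uw})_{u,w\in\mathbb N}$ with entries in $\mathbb R^d$, finitely many of them nonzero. Diagonal entries are node attributes, and no symmetry is imposed. A node is *null* if its row and column vanish, and the *order* of $x$ is its number of non-null nodes. We use the Euclidean inner product on arrays. We write $zE_{uw}$ for the array whose only entry is $z$, at position $(u,w)$. Logarithms are in base 2.

A *placement* of $x$ is an injection $\varphi$ of its non-null nodes into $\mathbb N$, and $\varphi x$ is the relabelled array. An *alignment* of a sample $x_1,\dots,x_k$ is a choice of one placement for each graph. It *uses* the nodes in the images of these placements. Up to a common relabelling of $\mathbb N$, a sample has finitely many alignments.

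Graph Space of size $n$ is the quotient $X_n/T_n$ of $X_n=(\mathbb R^d)^{n\times n}$ by the node permutations. The class $[x]$ consists of the placements of $x$ in $[n]=\{1,\dots,n\}$. A generalized geodesic $\delta$ is the image of a straight line in $X_n$. For $k\ge2$ and $n$ at least the largest order in the sample, set
$$R_n^0=\min_{[\mu]}\sum_{i=1}^k d_{X_n/T_n}^2([x_i],[\mu]),\qquad R_n^1=\min_{\delta}\sum_{i=1}^k d_{X_n/T_n}^2([x_i],\delta).$$
The minimizers are the Fréchet means and the first GPCs (Calissano et al., 2020, Definitions 2 and 6). Both residuals are nonincreasing in $n$. If all orders are at most $m$, they are constant for $n\ge mk$, and we denote these final values by $R_\infty^q$, $q\in\{0,1\}$.

**Definition 1.** The *padding number* $\nu_q$ of the sample is the least $n$ with $R_n^q=R_\infty^q$.

Equivalently, $\nu_q$ is the least number of nodes used by an alignment attaining $R^q_\infty$. The two statistics have a common algebraic form.

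**Lemma 1.** *For $q\in\{0,1\}$,*
$$R_n^q=\sum_i\|x_i\|^2-\max_{\varphi,\,a}\Big\|\sum_i\varphi_ix_i\otimes a_i\Big\|^2. \tag{1}$$
*Here $\varphi$ ranges over alignments in $[n]$. For $q=0$, $a_i=k^{-1/2}$. For $q=1$, $a_i=(k^{-1/2},s_i)$, where $s$ ranges over the unit vectors with $\sum_i s_i=0$.*

*Proof.* Fix the alignment. The best point is the centroid, with residual $\sum\|x_i\|^2-\|\sum\varphi_ix_i\|^2/k$. The best line reduces this by the largest eigenvalue of the centred Gram matrix, which is $\max_s\|\sum s_i\varphi_ix_i\|^2$. Now minimize over alignments. □

**Example 1.** Take three one-node graphs whose attributes are unit vectors in $\mathbb R^2$ at mutual angles $2\pi/3$. The squared norm of their sum is $0$, $2$ or $3$ when one, two or three nodes are used. Hence $\nu_0=3>2m$.

**Remark 1.** For $n\ge m$, the residuals are continuous functions on $X_m^k$, so $R_n^q>R_\infty^q$ is an open condition. The lower bounds below therefore persist under small perturbations of the data.

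## 3 On the construction of samples with a known alignment

Throughout this section, an alignment is *optimal* if it maximizes the norm of its *sum* $S=\sum_i\varphi_ix_i$, with no restriction on the nodes used. A sample is *rigid* if its optimal alignment is unique up to a common relabelling. By (1), $\nu_0$ is then the number of nodes that this alignment uses.

We build rigid samples by repeatedly adding graphs that are much smaller than the previous ones.

**Lemma 2.** *Fix graphs $x_1,\dots,x_k,y_1,\dots,y_l$. For all small $\varepsilon>0$, every optimal alignment of $x_1,\dots,x_k,\varepsilon y_1,\dots,\varepsilon y_l$ restricts to an optimal alignment of the $x_i$. Among the alignments with this property, it maximizes $\langle S,Y\rangle$, where $S$ and $Y$ are the sums of the placed $x_i$ and $y_j$.*

*Proof.* The objective is $\|S\|^2+2\varepsilon\langle S,Y\rangle+\varepsilon^2\|Y\|^2$, and there are finitely many alignments to compare. □

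### 3.1 Addressing existing nodes

A *colour* is a convex cone $K\subset\mathbb R^d$ containing $0$. A graph has colour $K$ if all its entries lie in $K$.

**Definition 2.** A finite node set $U$ is *addressable in colour $K$*, with respect to $S$, if there is a graph $y$ of colour $K$, supported on $(U\times U)\cap\operatorname{supp}S$, such that
$$\langle\varphi y,S\rangle<\langle y,S\rangle$$
for every injection $\varphi\colon U\to\mathbb N$ other than the inclusion. We call $y$ an *address* of $U$.

Every node of $U$ is then non-null in $y$. The left-hand side takes finitely many values, so the inequality holds with a uniform gap.

**Lemma 3.** *Fix a colour $K$.*

1. *The union of two addressable sets is addressable.*
2. *An address remains an address after a sufficiently small change of $S$.*
3. *Let $U$ be addressable and $v\notin U$. Let $z$ have colour $K$ and be supported on positions of $\operatorname{supp}S$ between $v$ and $U$. If moving $v$ to any other node outside $U$ strictly decreases $\langle z,S\rangle$, then $U\cup\{v\}$ is addressable.*

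*Proof.* For the first claim, add the two addresses. The second follows from the uniform gap. For the third, take $y+\eta z$, where $y$ addresses $U$ and $\eta>0$ is small. The gap forces a best placement to fix $U$, and the hypothesis then forces it to fix $v$. □

A *small step* adds graphs to a rigid sample so that the sample stays rigid, the old placements are kept, and the nonzero entries of $S$ change by as little as we wish. We always take small steps small enough to preserve the finitely many addresses and strict inequalities established so far.

**Lemma 4 (Writing).** *Consider a rigid sample with sum $S$. For $j=1,\dots,l$, let $U_j$ be addressable in some colour, and let $z_j$ be a graph of that colour on $U_j$. There is a small step with $l$ graphs, of these colours and of orders $|U_j|$, after which the sum agrees outside $\operatorname{supp}S$ with a positive multiple of $\sum_jz_j$.*

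*Proof.* Let $y_j$ address $U_j$. For small $\eta>0$, the inclusion is the unique best placement of $y_j+\eta z_j$ against $S$. Add the graphs $\varepsilon(y_j+\eta z_j)$ and apply Lemma 2. The addresses vanish outside $\operatorname{supp}S$. □

### 3.2 Forcing new nodes

To force new nodes, we first attach some nodes whose positions are undetermined. A second, smaller group of graphs then excludes every old position.

**Lemma 5 (Creation).** *Consider a rigid sample with sum $S$ and set of used nodes $V$. Let $p\in U\subset V$ and $g\in\mathbb R^d$. Let $H\subset V$ be the disjoint union of $H_1,\dots,H_l$, $l\ge1$, and let $z_h\in\mathbb R^d$ for $h\in H$. Assume that:*

1. *$S_{pw}=0$ for all $w\notin U$, and $U$ is addressable in a colour containing $g$;*
2. *each $U_i=U\cup H_i$ is addressable in a colour that contains all $z_h$, $h\in H_i$, and a vector $g_i$ with $\langle g_i,g\rangle>0$;*
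3. *$f(w):=\sum_{h\in H}\langle z_h,S_{hw}\rangle<0$ for every $w\in V\setminus(U\cup H)$.*

*Then, for every $b\ge1$, there is a small step that adds exactly $b$ used nodes $w_1,\dots,w_b$. It consists of $l+1$ graphs of these colours and of order at most $\max_i|U_i|+b$. The only new entries of the sum are a positive multiple of $z_h$ at $(h,w_j)$, for $h\in H\setminus\{p\}$, and $\tau(jg+e_j)$ at $(p,w_j)$. Here $\tau>0$, and the errors $e_j$ are as small as we wish.*

*Proof.* Let $y$ address $U$. Introduce extra nodes $*_1,\dots,*_b$ and set
$$x_0=y+\eta\sum_{j=1}^b j\,gE_{p*_j}.$$
For small $\eta$, the best placements of $x_0$ against $S$ fix $U$. By assumption 1, they send $*_j$ to $\omega(j)$ for an arbitrary injection $\omega\colon[b]\to\mathbb N\setminus U$. Add $\varepsilon x_0$ to the sample. The resulting sums
$$S^\omega=S+\varepsilon y+\varepsilon\eta\sum_j j\,gE_{p\,\omega(j)}$$
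all have the same norm. By Lemma 2, for small $\varepsilon$ they describe exactly the optimal alignments.

Let $y_i$ address $U_i$ with respect to $S$. For small $\varepsilon$ it is also an address with respect to every $S^\omega$, and $\langle y_i,S^\omega\rangle$ does not depend on $\omega$. Define
$$x_i'=y_i+\eta'\sum_j j\,g_iE_{p*_j}+\eta''\sum_{h\in H_i}\sum_j z_hE_{h*_j}.$$
Choose $\eta'>0$ small, and then $\eta''>0$ much smaller. A best placement of $x_i'$ against $S^\omega$ fixes $U_i$. By the Cauchy–Schwarz inequality, its middle term then contributes at most $\eta'\varepsilon\eta\langle g_i,g\rangle\sum_jj^2$. Equality holds exactly when each $*_j$ is sent to $\omega(j)$, which is possible exactly when $\omega$ avoids $U_i$.

Consequently, for small $\eta''$, the total inner product of the $x_i'$ with $S^\omega$ can be maximal only if $\omega$ avoids $U\cup H$ and every $x_i'$ is placed in this way. In that case it equals
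$$C+\eta''\sum_j f(\omega(j)),$$
with $C$ independent of $\omega$. The function $f$ is negative on $V\setminus(U\cup H)$ and zero outside $V$. Hence the maximizers are the injections $\omega$ that avoid $V$, and these agree up to relabelling. Add the graphs $\varepsilon'x_i'$ with $\varepsilon'$ small and apply Lemma 2. The description of the new entries follows from the formulas above, with $\tau=\varepsilon\eta$. □

### 3.3 A sample organized along a binary tree

We use two *palettes* of $r$ colours each.

- The *signed palette* has $d=1$, $r=1$ and the single colour $\mathbb R$.
- The *ray palette* has $d=2$, $r=4$ and the colours $\mathbb R_{\ge0}\,(\sqrt2,s)$ for $s=-3,-1,1,3$.

The first will serve for means and the second for GPCs. Set
$$P(k,m)=\min\Big\{mk,\ \frac{m^2k}{\log k}\Big\}.$$

**Proposition 6.** *There is an absolute constant $k_0$ with the following property. For either palette, every $b\ge1$ and every $k\ge k_0$, there is a rigid sample of at most $k/9$ graphs of order at most $2b+r+1$ whose optimal alignment uses at least $P(k,b)/828$ nodes. For the ray palette, every graph has the form $x\otimes(\sqrt2,s)$, where $x$ has nonnegative scalar entries and $s\in\{0,\pm1,\pm3\}$.*

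*Proof.* See Appendix. □

The nodes are arranged along a binary tree. An edge from an ancestor records on which side of that ancestor a node lies. Two nodes on different branches then repel each other at their last common ancestor, so assumption 3 of Lemma 5 can be met with a set $H$ of logarithmic size.

## 4 Statistics

In this section, $c>0$ denotes an absolute constant, and samples contain $k\ge2$ graphs.

### 4.1 The Fréchet mean

For an array $S$ and a node $u$, collect the entries incident with $u$ in the vector
$$\rho_u(S)=\big(S_{uu};\ (S_{uw})_w;\ (S_{wu})_w\big),$$
where the terms with $w=u$ in the last two lists are replaced by $0$. We write $\rho_u$ when $S$ is the sum of an alignment.

**Theorem 7.** *Every sample of $k$ graphs of order at most $m$ with attributes in $\mathbb R^d$ satisfies $\nu_0\le12d\,P(k,m)$. For every $m\ge4$ and $k\ge2$, some sample of $k$ directed graphs of order at most $m$, with real node and edge attributes, satisfies $\nu_0\ge c\,P(k,m)$.*

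*Proof.* For the lower bound, use the signed palette in Proposition 6 with $b=\lfloor(m-2)/2\rfloor\ge m/9$. Add empty graphs to reach sample size $k$, which does not change the optimal alignment. Since $P(k,b)\ge P(k,m)/81$, this settles $k\ge k_0$. For $k<k_0$, any sample containing a graph of order $m$ has $\nu_0\ge m\ge P(k,m)/k_0$.

For the upper bound, take an optimal alignment using $N=\nu_0\ge1$ nodes. Suppose that no graph uses both $u$ and $w$. Identifying these two nodes gives an alignment on fewer nodes and changes $\|S\|^2$ by $2\langle\rho_u,\rho_w\rangle$. By minimality, this change is negative. In particular, $\rho_u$ and $\rho_w$ have opposite signs in some real coordinate.

We now apply the counting argument of Hansel (1964) and Katona and Szemerédi (1967). Put $D=m^2k/N\ge1$. Call a node *rare* if at most $2mk/N$ graphs use it. At least $N/2$ used nodes are rare. For a rare node $u$, the vector $\rho_u$ has at most $4dD$ nonzero coordinates, and at most $2D$ nodes, including $u$, share a graph with $u$.

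Assign an independent uniform sign to every coordinate. Say that a rare node $u$ *survives* if each nonzero coordinate of $\rho_u$ has the assigned sign. Any two survivors share a graph, so there are at most $2D$ of them. Taking expectations gives
$$\frac N2\,2^{-4dD}\le2D.$$
Since $4D\le2^{2D}$, we obtain $N\log N\le6dm^2k$. If $N\ge\sqrt k$, this gives $N\le12dm^2k/\log k$. Otherwise $N<\sqrt k\le2k/\log k$. Together with $N\le mk$, this proves the claim. □

### 4.2 The first Geodesic Principal Component

In (1), the vectors $a_i$ and $a_j$ can form an obtuse angle when the scores $s_i$ and $s_j$ have opposite signs. Two nonnegative networks can therefore repel each other in the GPC problem. To exploit this, we prescribe the scores by means of one heavy node.

**Lemma 8 (Markers).** *Let $x_1,\dots,x_k$ have scalar attributes. Let $s_1,\dots,s_k$ sum to zero and take at least three distinct values, and fix $\kappa>\max|s_i|$. Add to $x_i$ an isolated node, its marker, with attribute $M(\kappa+s_i)$. Fix an alignment of the enlarged graphs and let $M\to\infty$. If all markers are placed on the same node, the residual of the best line tends to*
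$$\sum_i\|x_i\|^2-\frac1k\Big\|\sum_i\varphi_ix_i\Big\|^2-\frac1{|s|^2}\Big\|\sum_is_i\varphi_ix_i\Big\|^2. \tag{2}$$
*Otherwise it tends to infinity.*

*Proof.* In the first case, the centred Gram matrix is $M^2ss^{\mathsf T}+G$, where $G$ is the centred Gram matrix of the $\varphi_ix_i$. By first-order perturbation of a simple eigenvalue, its largest eigenvalue is $M^2|s|^2+s^{\mathsf T}Gs/|s|^2+O(M^{-2})$. Subtracting this from the trace gives (2).

In the second case, the placed graphs divided by $M$ converge to points $(\kappa+s_i)E_{u_iu_i}$, with the $u_i$ not all equal. It suffices to show that these points are not collinear. If they were, the trace $t$ would parametrize their line. Each diagonal coordinate would be an affine function of $t$ that equals either $0$ or $t$ at three distinct values of $t$. It would thus be identically $0$ or identically $t$, forcing all $u_i$ to coincide. □

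Expression (2) is the residual of ordinary least squares regression of the placed graphs on the scores.

**Theorem 9.** *Every sample of $k$ graphs of order at most $m$ with attributes in $\mathbb R^d$ satisfies $\nu_1\le24d\,P(k,m)$. For every $m\ge8$ and $k\ge2$, some sample of $k$ directed graphs of order at most $m$, with nonnegative scalar node and edge attributes, satisfies $\nu_1\ge c\,P(k,m)$.*

*Proof.* Fix vectors $a_i$ attaining the maximum in (1) for $n=mk$. Every alignment that maximizes the norm of the sum of the graphs $x_i\otimes a_i$ attains $R_\infty^1$. These graphs have attributes in $\mathbb R^{2d}$, so Theorem 7 gives the upper bound.

For the lower bound, we may again assume $k\ge k_0$. Apply Proposition 6 to the ray palette with $b=\lfloor(m-6)/2\rfloor\ge m/9$. It gives a rigid sample $x_i\otimes(\sqrt2,s_i)$, $i=1,\dots,k'$, with $k'\le k/9$ and orders at most $m-1$.

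Complete $x_1,\dots,x_{k'}$ to a sample of size $k$ with empty graphs. Give $k'$ of these the scores $-s_i$, give two of them the scores
$$\pm\Big(k-\sum_{i\le k'}s_i^2\Big)^{1/2},$$
and give the others score $0$. This is possible because $s_i^2\le9$ and $k>2k'+2$. The $k$ scores sum to zero, have $|s|^2=2k$, and include a positive value, a negative value and zero.

Add markers as in Lemma 8. The resulting graphs are nonnegative and have order at most $m$. The limit (2) equals
$$\sum_i\|x_i\|^2-\frac1{2k}\Big\|\sum_{i\le k'}\varphi_ix_i\otimes(\sqrt2,s_i)\Big\|^2.$$
There are finitely many alignments up to relabelling. For large $M$, every alignment attaining $R^1_\infty$ therefore places the markers together and restricts to the optimal alignment of the rigid sample. It uses at least $P(k,b)/828\ge c\,P(k,m)$ nodes. □

### 4.3 The cost of using fewer nodes

Theorems 7 and 9 concern exact optimality. The residual lost by stopping at a smaller $n$ admits a bound that does not involve $k$ or $d$.

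**Theorem 10.** *Let $q\in\{0,1\}$.*

1. *For every sample of graphs of order at most $m$ and every $n\ge9m$,*
$$R_n^q\le\exp\big(324\,m^2/n^2\big)\,R_\infty^q.$$
2. *If $m\le n\le m^2/32$, there is a sample of directed graphs of order at most $m$, with nonnegative scalar node and edge attributes, for which*
$$R_n^q\ge\Big(1+\frac{m^2}{100\,n^2}\Big)R_\infty^q>0.$$

*Proof.* The first part is proved in the Appendix. For the second, note that $m\ge32$. Put $L=\lfloor(m-1)/3\rfloor\ge m/4$ and $t=\lceil2n/L\rceil$. Then $6\le t\le L$ and $t\le28n/(3m)$.

For each pair $i<j$ in $[t]$, define a graph $x_{ij}$ as follows. It has $t$ hubs with node attributes $M',2M',\dots,tM'$. It also has $L$ leaves that each receive a unit edge from hub $i$, and $L$ further leaves that each receive a unit edge from hub $j$. There are $k=\binom t2$ graphs, each of order at most $m-1$.

For large $M'$, a best alignment in any admissible number of nodes matches corresponding hubs, since otherwise the residual grows like $M'^2$. For such an alignment, let $S_{iw}\le t-1$ count the graphs that place a leaf of hub $i$ at node $w$. Since $\sum_wS_{iw}=L(t-1)$, the residual about the centroid is
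$$2Lk-\frac1k\sum_{i,w}S_{iw}^2=2L(k-t+1)+\frac1k\sum_{i,w}S_{iw}(t-1-S_{iw}). \tag{3}$$
The last sum vanishes if each hub has its own $L$ leaf positions. Hence $0<R_\infty^0\le2Lk$.

For a given $w$, at most one hub can have $S_{iw}=t-1$, because $x_{ij}$ places at most one node at $w$. With $n$ nodes, the last sum in (3) is therefore at least
$$\sum_{S_{iw}\le t-2}S_{iw}\ge(t-1)(tL-n)\ge kL.$$
It follows that $R_n^0/R_\infty^0\ge1+1/(2k)\ge1+m^2/(88n^2)$.

For $q=1$, take three copies of this sample with scores $-1,0,1$, and add markers. The regression residual (2) is at least the sum of the three residuals about the centroids of the copies. Equality holds when the copies are aligned identically. By Lemma 8, as $M\to\infty$,
$$R_n^1\to3R_{n-1}^0\ge3R_n^0,\qquad R_\infty^1\to3R_\infty^0.$$
A sufficiently large $M$ gives the claim. □

## 5 Discussion and conclusion

The size $n=2m$ settles all pairwise distances, but it does not settle the first GPC. By Theorem 10, it can lose a fixed fraction of the optimal residual once $m\ge64$. By Theorem 9, no function of $m$ alone guarantees the exact optimum, even for nonnegative data, and the size that does guarantee it has order $\min\{mk,m^2k/\log k\}$ for scalar attributes and $m\ge8$.

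For applications, Theorem 10 supplies a replacement rule. To make the optimal residual accurate within a factor $1+\varepsilon$, for small $\varepsilon$, a padding ratio $n/m$ of order $\varepsilon^{-1/2}$ is sufficient. No ratio of smaller order works for all $m$.

The samples behind Theorems 7 and 9 use directed edges, node attributes and widely separated magnitudes. They are worst cases and do not describe typical data. The upper bounds apply to undirected networks too, but we have not proved that they are sharp there. We have not determined the best dependence on $d$, and our results do not cover the higher GPCs.

## Appendix: Proof of Proposition 6 and Theorem 10

### Proof of Proposition 6

**The palettes.** Denote the colours by $K_1,\dots,K_r$ and choose the following vectors, with $c_i\in K_i$ for $1\le i\le r$.

| Vectors | Signed palette | Ray palette |
|---|---|---|
| $c_0$ | $1$ | $(\sqrt2,0)$ |
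| $c_1,\dots,c_r$ | $1$ | $(\sqrt2,-3),\ (\sqrt2,-1),\ (\sqrt2,1),\ (\sqrt2,3)$ |
| $g$ | $1$ | $c_2$ |
| $t_0,\ t_1$ | $1,\ -1$ | $c_1,\ c_3$ |
| $f_1^+,\dots,f_r^+$ | $1$ | $c_2,\ c_2,\ c_2,\ c_3$ |
| $f_1^-,\dots,f_r^-$ | $-1$ | $c_3,\ c_4,\ c_1,\ c_2$ |

In both cases, for $1\le i\le r$,
$$\langle c_i,c_0\rangle>0,\qquad\langle t_0,t_1\rangle<0,\qquad\langle c_i,f_i^+\rangle>0>\langle c_i,f_i^-\rangle,$$
and $\langle c_i,g\rangle>0$ whenever $i\ne4$.

**The tree.** Fix $N\ge1$. Give $\{1,\dots,2N+1\}$ the binary tree structure in which $h$ has children $2h$ and $2h+1$. Ancestors are always proper ancestors. If $h$ is an ancestor of $j$, let $\sigma(h,j)\in\{0,1\}$ be such that $j$ lies in the subtree rooted at $2h+\sigma(h,j)$.

At stage $j$ we create a set of nodes $B_j$ with a distinguished element $v_j$. It has one node if $j\le N+1$, and $b$ nodes otherwise. Thus $B_h$ and $B_{h+1}$ are singletons whenever $h$ is an ancestor of some index. We also use a set of anchors $A=\{\alpha_1,\dots,\alpha_r\}$.

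After stage $j$, the following properties hold.

- **(I1)** The sample is rigid and uses exactly $A\cup B_1\cup\dots\cup B_j$. The sets $A$ and $A\cup\{v_l\}$, $l\le j$, are addressable in every colour.
- **(I2)** Let $h,l\le j$ with $l\ne h+1$, and let $w\in B_l\setminus\{v_h\}$. If $h$ is an ancestor of $l$, then $\langle t_{1-\sigma(h,l)},S_{v_hw}\rangle<0$. Otherwise $S_{v_hw}=0$.
- **(I3)** For every $i$ and $2\le l\le j$, we have $\langle c_i,S_{v_l\alpha_i}\rangle<0$. For every other node $w\notin A$, we have $S_{\alpha_iw}=S_{w\alpha_i}=0$.

**Stage 1.** Take the single graph
$$c_0E_{v_1v_1}+\sum_{i=1}^r(i+1)c_0E_{\alpha_i\alpha_i}.$$
Replacing $c_0$ by any one of $c_1,\dots,c_r$ gives an address of $A\cup\{v_1\}$ in the corresponding colour, by the rearrangement inequality. Deleting the term at $v_1$ gives an address of $A$. The remaining properties are immediate.

**Stage $j\ge2$: creating $B_j$.** Put $p=v_{j-1}$ and $U=A\cup\{p\}$. By (I2), $S_{pw}=0$ for $w\notin U$. Let $H$ consist of the existing nodes among $v_h$ and $v_{h+1}$, as $h$ ranges over the ancestors of $j$. Then $|H|\le2\log j$. For these ancestors set
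$$z_{v_h}=\theta_h\,t_{\sigma(h,j)},\qquad\theta_h>0,$$
and set $z=0$ on the rest of $H$.

We choose the $\theta_h$ to satisfy assumption 3 of Lemma 5. Let $w\in B_l$ be a used node outside $U\cup H$. Then $l<j$, and $l$ is neither an ancestor $h$ of $j$ nor of the form $h+1$ for such an ancestor. The indices $l$ and $j$ therefore lie on different sides of their deepest common ancestor $h^*$. By (I2), the term of $f(w)$ belonging to $h^*$ is negative, and the terms belonging to deeper ancestors of $j$ vanish. Choose the $\theta_h$ from the root downwards, each sufficiently large compared with the previous ones. Then $f(w)<0$ for all of the finitely many $w$.

Partition $H$ into at most $2+|H|/b$ sets $H_i$ of size at most $b$, so that within each set the vectors $z$ are nonnegative multiples of the same $t_\sigma$. The colour of $t_\sigma$ contains a vector having positive inner product with $g$. Each $U\cup H_i$ is addressable in every colour, by (I1) and Lemma 3. Lemma 5 now creates $B_j$ using at most $3+2(\log j)/b$ graphs of order at most $2b+r+1$. Since $\langle t_0,t_1\rangle<0$, the new entries satisfy (I2).

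Let $v_j$ be the last of the new nodes listed in Lemma 5. For $i\ne4$, it is the unique maximizer of $\langle c_i,S_{pw}\rangle$ over $w\notin U$. By Lemma 3, $U\cup\{v_j\}$ is addressable in every colour $K_i$ with $i\neq4$.

**Stage $j\ge2$: shortening the address of $v_j$.** By (I3), there is $\lambda>0$ such that
$$\Lambda_i(w):=\lambda\langle c_i,S_{\alpha_iw}\rangle+\langle c_i,S_{w\alpha_i}\rangle$$
is negative for every $i$ and every $w\in\{v_2,\dots,v_{j-1}\}$. It is zero at all other nodes outside $A$. Choose $\theta>0$ such that $\lambda\langle c_i,f_i^+\rangle+\theta\langle c_i,f_i^-\rangle>0$ for all $i$.

For each $i$, apply Lemma 4 to the two graphs
$$f_i^+E_{\alpha_iv_j}\qquad\text{and}\qquad\theta f_i^-E_{v_j\alpha_i}.$$
Afterwards $v_j$ is the only node outside $A$ at which $\Lambda_i$ is positive. Lemma 3, with $z=\lambda c_iE_{\alpha_iv_j}+c_iE_{v_j\alpha_i}$, shows that $A\cup\{v_j\}$ is addressable in $K_i$.

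These applications of Lemma 4 require addressable sets containing $A\cup\{v_j\}$ in the colours of $f_i^\pm$. For the signed palette, $U\cup\{v_j\}$ serves. For the ray palette, treat $i=4$ first. This needs only $K_2$ and $K_3$, and it supplies the missing address in $K_4$. The other three indices can then be treated. Altogether we add $2r\le8$ graphs of order at most $r+2$, and (I1)–(I3) hold after stage $j$.

**Counting.** The final alignment uses at least $Nb$ nodes. The number of graphs is at most
$$1+2N\Big(11+\frac{2\log(2N+1)}b\Big)\le23N\Big(1+\frac{\log(2N+1)}b\Big).$$
Choose $k_0$ such that $k\ge207(1+\log k)$ for all $k\ge k_0$, and take
$$N=\Big\lfloor\frac{k}{207\,(1+(\log k)/b)}\Big\rfloor\ge1.$$
Then $2N+1\le k$, so the sample has at most $k/9$ graphs. Moreover,
$$Nb\ge\frac{bk}{414\,(1+(\log k)/b)}\ge\frac{P(k,b)}{828}.$$
For the ray palette, the first graph has $s=0$ and every later graph has one of the four colours. □

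### Proof of Theorem 10, part 1

Fix vectors $a_i$ attaining the maximum in (1) for $n=mk$, and put $y_i=x_i\otimes a_i$. A *partial alignment* in $[N]$ deletes some nodes of each $y_i$, together with their incident entries, and places the remaining nodes in $[N]$. Define
$$Q_N=\sum_i\|x_i\|^2-\max\|S\|^2,$$
where the maximum is over sums $S$ of partial alignments in $[N]$.

Clearly $Q_N\le R_\infty^q$ for $N\ge mk$. Also $R_{N+m}^q\le Q_N$, because putting the deleted nodes on $m$ extra nodes only adds entries outside $[N]^2$. We prove that
$$Q_{N-1}\le\Big(1+\frac{512\,m^2}{N^3}\Big)Q_N\qquad\text{for }N\ge8m. \tag{4}$$

Take a best partial alignment in $[N]$. From now on, $x_i$ and $y_i$ denote the truncated and placed graphs, and $S=\sum_i y_i$.

**Step 1: half of the nodes explain little variance.** For a position $e\in[N]^2$, let $Z_e=\sum_i|(x_i)_e|^2$. The matrix with rows $a_i$ has orthonormal columns, so $|S_e|^2\le Z_e$. Moreover,
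$$Q_N\ge\sum_e\big(Z_e-|S_e|^2\big).$$

Let $\ell(u)$ be the sum of $|a_i|^2$ over the graphs using $u$. Since $\sum_u\ell(u)\le2m$, the set
$$J=\{u\in[N]:\ell(u)\le4m/N\}$$
has at least $N/2$ elements. If $e$ is incident with a node of $J$, the Cauchy–Schwarz inequality and $4m/N\le1/2$ give
$$|S_e|^2\le\frac{4m}NZ_e\le\frac{8m}N\big(Z_e-|S_e|^2\big).$$
Each position is incident with at most two nodes. Therefore
$$W:=\sum_{u\in J}|\rho_u|^2\le\frac{16m}NQ_N. \tag{5}$$

**Step 2: two consequences of optimality.** If $y_i'$ is another partial placement of the $i$th graph, then
$$\|S\|^2\ge\|S-y_i+y_i'\|^2\ge\|S\|^2+2\langle S,y_i'-y_i\rangle.$$
Thus $\langle S,y_i'\rangle\le\langle S,y_i\rangle$.

Deleting the node at $u$ shows that $\langle\rho_u(y_i),\rho_u\rangle\ge0$. For $u\ne w$, let $I_{uw}$ index the graphs using both nodes, and put $p_{uw}=\sum_{i\in I_{uw}}\langle\rho_u(y_i),\rho_u\rangle$. Each graph has at most $m$ nodes, so
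$$p_{uw}\ge0,\qquad\sum_{w\ne u}p_{uw}\le(m-1)|\rho_u|^2. \tag{6}$$

For the pair $u,w$, let a prime on $\rho_u$ or $\rho_w$ indicate that the entries at $(u,w)$ and $(w,u)$ are set to zero. Put
$$z_{uw}=\sum_{i\in I_{uw}}\rho_u'(y_i),\qquad\beta=|S_{uw}|^2+|S_{wu}|^2.$$
Then $\langle\rho_u',\rho_w'\rangle=\langle\rho_u,\rho_w\rangle$ and $p_{uw}=\langle z_{uw},\rho_u'\rangle+\beta$. Apply the optimality inequality to the exchange of $u$ and $w$ in $y_i$, and sum over $i\in I_{uw}$. This gives
$$\langle z_{uw},\rho_w'\rangle+\langle z_{wu},\rho_u'\rangle+2\langle S_{uw},S_{wu}\rangle\le p_{uw}+p_{wu}-\beta.$$
Since $\beta+2\langle S_{uw},S_{wu}\rangle\ge0$, we conclude that
$$\langle z_{uw},\rho_w'\rangle+\langle z_{wu},\rho_u'\rangle\le p_{uw}+p_{wu}. \tag{7}$$

**Step 3: merging two nodes.** In every graph that uses $u$ but not $w$, move the node at $u$ to $w$. In every graph that uses both, delete the node at $u$. The result is a partial alignment on $N-1$ nodes. The squared norm of the sum changes by
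$$\Delta_{uw}=|\rho_u'+\rho_w'-z_{uw}|^2-|\rho_u'|^2-|\rho_w'|^2-\beta.$$
Expanding and discarding nonnegative terms gives
$$\Delta_{uw}\ge2\langle\rho_u,\rho_w\rangle-2p_{uw}-2\langle z_{uw},\rho_w'\rangle.$$
Sum over ordered pairs of distinct nodes of $J$. By (6) and (7),
$$\sum_{u\ne w}\Delta_{uw}\ge2\Big(\Big|\sum_{u\in J}\rho_u\Big|^2-W\Big)-4(m-1)W\ge-4mW.$$
There are at least $N^2/8$ such pairs. By (5), one of them has $\Delta_{uw}\ge-512\,m^2Q_N/N^3$. This proves (4).

Finally, let $n\ge9m$. Iterating (4) gives
$$R_n^q\le Q_{n-m}\le\exp\Big(512\,m^2\sum_{N>n-m}N^{-3}\Big)R_\infty^q\le\exp\Big(\frac{256\,m^2}{(n-m)^2}\Big)R_\infty^q.$$
Since $n-m\ge8n/9$, the exponent is at most $324\,m^2/n^2$. □
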